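# Exact Decomposition Branching exploiting Pools of Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halbig, Oertel, and Weninger proved that Decomposition Branching can be made exact and finite if the LP relaxation is bounded and a $\Delta$-regularity of the continuous columns is known. We replace their lattice rounding by closed disjunctions drawn from growing pools of inequalities. The resulting algorithm is exact and finite on every instance and uses neither $\Delta$ nor a tolerance.

For a fixed number $m$ of linking rows, and any number of blocks of any size, we also bound the work of a nested variant. If some branch-and-price tree that branches within blocks proves optimality with $T$ leaves and without ties, the variant creates at most $T^{m+1}$ nodes, up to a factor polynomial in the encoding lengths. The exponent cannot be lowered below $m$. In contrast, lattice rounding can need doubly exponentially many nodes when $T=1$.

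**Keywords:** Mixed-integer programming · Decomposition · Branch-and-bound · Online hitting sets

## 1 Introduction

We study the mixed-integer linear problem

$$z^*=\min\{c^\top x+d^\top y \mid Ax+By\ge g,\ x\ge0,\ y\ge 0,\ y\in\mathbb Z^\ell\}\tag{1}$$

with $\ell\ge1$ and integer data of encoding length $L$. Its variables form $k$ blocks that interact only through $m\ge1$ linking rows. *Decomposition Branching*, due to Yıldız, Boland, and Savelsbergh [21], solves mixed-integer subproblems on single blocks. It branches on the cost of a block and on its contributions to the linking rows, using strict inequalities.

Halbig, Oertel, and Weninger [14] round these inequalities to the lattice $\frac1\Delta\mathbb Z$. Here $A$ is *$\Delta$-regular* [3], that is, $\Delta E^{-1}$ is integral for every nonsingular square submatrix $E$. Their main result [14, Theorem 4.5] states that the resulting algorithm, $\Delta$DB, is exact and finite if $\Delta$ is given and the LP relaxation is a polytope. It states no bound on the size of the tree.

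Our main contribution, Theorem 4.4, removes both hypotheses and adds such a bound. Boundedness is removed by a standard argument. Removing the lattice requires a more general branching rule, which still acts only on costs and linking contributions. For fixed $m$, the work of our nested variant is polynomial in the size of the smallest tie-free proof of optimality obtainable by branching, cutting, and convexifying within blocks. It is also polynomial in $L$, $\Delta$, and the range of the costs and linking rows. Neither that proof nor $\Delta$ has to be known.

Other decomposition methods offer guarantees of a different kind. Resource-directive decomposition [8] treats pure integer programs. Nonconvex cuts [1, 20, 22] allow continuous linking variables and reach $\varepsilon$-optimality in a number of iterations polynomial in $1/\varepsilon$ for fixed linking dimension. Parameterized algorithms such as [16] depend on small coefficients. We know of no earlier exact decomposition method with a polynomial bound in the size of the best branch-and-price tree.

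Section 2 introduces the branching rule, and Section 3 shows how to choose its inequalities. Section 4 contains the algorithms and the main theorem. Section 5 proves a nearly matching lower bound.

## 2 Branching Approach based on Pools

We first bound the variables. If (1) is feasible, the convex hull of its feasible set is the sum of the recession cone of the LP relaxation and the convex hull of finitely many feasible points of encoding length polynomial in $L$; see [18] and [12, Section 4.8]. Hence bounds $x,y\le M$ with a computable integer $1\le M\le 2^{\operatorname{poly}(L)}$ preserve feasibility and any finite optimal value. Moreover, a feasible problem is unbounded exactly when its LP relaxation is.

From now on these bounds are among the block rows, and $z^*=+\infty$ means infeasibility. Any smaller valid $M$ may be used. Appending signed unit rows and zero rows to the integer matrix $A$ preserves $\Delta$-regularity.

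For $q\in[k]=\{1,\dots,k\}$, let $X_q$ be the set of mixed-integer points satisfying the constraints of block $q$, and let $X=X_1\times\dots\times X_k$. Write the linking rows as $\sum_q (A_q^{\rm row}x_q+B_q^{\rm row}y_q)\ge g^{\rm row}$. The *activity* of block $q$ and the *target* for a value $z$ are the following vectors in $\mathbb R^{m+1}$:

$$r_q(x_q,y_q)=\begin{pmatrix}-c_q^\top x_q-d_q^\top y_q\\ A_q^{\rm row}x_q+B_q^{\rm row}y_q\end{pmatrix},\qquad \tau(z)=\begin{pmatrix}-z\\ g^{\rm row}\end{pmatrix}.$$

Put $r=\sum_q r_q$. A point of $X$ is feasible with value at most $z$ if and only if $r(x,y)\ge\tau(z)$.

Let $\rho$ be $M$ times the largest $1$-norm of the objective or of a linking row, and at least $1$. All activities and their partial sums lie in $K=[-\rho,\rho]^{m+1}$.

A *pool* is a finite set of inequalities $\lambda^\top v\le\beta$ on $\mathbb R^{m+1}$, written as pairs $(\lambda,\beta)$. We use the following notions.

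- An inequality *separates* a pair of points $(p,u)$ if $\lambda^\top p\le\beta<\lambda^\top u$.
- $V(u)$ is the set of pool inequalities violated by $u$.
- For a subset $V$ of the pool, $O(V)$ is the open convex set of points that violate every member of $V$. In particular, $O(\emptyset)=\mathbb R^{m+1}$.

If a set misses $O(V(u))$, then the disjunction

$$\bigvee_{(\lambda,\beta)\in V(u)}\lambda^\top v\le\beta$$

is valid for that set and cuts off $u$. It contains no strict inequality.

A *cell* is a nonempty subset of $K$ obtained by prescribing, for some pool inequalities, whether they are satisfied or violated. Emptiness is tested by an LP that maximizes the common slack of the violated inequalities. The closure $\bar C$ of a cell is the polytope obtained by replacing $>$ with $\ge$. We optimize only over such closures.

Suppose a tree node has a cell $C$ that meets $O(V)$, where $V=\{h_1,\dots,h_s\}$. To *branch on $V$*, create one child for each nonempty set

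$$\{v\in C\mid v\text{ satisfies }h_i\text{ and violates }h_1,\dots,h_{i-1}\},\qquad i\in[s].$$

These cells partition $C\setminus O(V)$. A node is *open* until it has been branched.

**Lemma 2.1.** *For a pool of at most $N$ inequalities, $V(u)$ takes at most $\Phi=(N+1)^{m+1}$ values. A tree grown from the root cell $K$ by branching on subsets of this pool has at most $\Phi$ nodes.*

*Proof.* Choose one point for each value of $V(u)$, and increase all right-hand sides slightly. The chosen points then lie in different open regions of an arrangement of at most $N$ hyperplanes. There are at most $\sum_{i\le m+1}\binom Ni\le\Phi$ such regions.

Call the points of $K$ with a common value of $V(u)$ a *class*. Assign to each open node its cell $C$, and to each branched node the removed set $C\cap O(V)$. These sets are nonempty, pairwise disjoint unions of classes. ∎

It therefore suffices to keep the pools small.

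## 3 Determination of the Pool

Our algorithms will produce pairs $(p,u)$ that no pool inequality separates. We will show that these pairs cross a small family of unknown slabs. A *slab of width* $\varepsilon\in(0,1]$ is given by $\alpha\in\mathbb R$ and $\lambda\ge0$ with $\|\lambda\|_1=1$. A pair *crosses* it if $\lambda^\top p\le\alpha$ and $\lambda^\top u\ge\alpha+\varepsilon$.

Choosing new inequalities is an online hitting set problem, and the techniques of this section are known. Weight doubling combined with nets [15] goes back to Clarkson [11] and to Brönnimann and Goodrich [10]. Online hitting sets were studied by Alon et al. [2] and, using nets, by Bhore, Gupta, and Kumar [7]. Elbassioni [13] treats infinite ground sets offline, and a related problem arises in learning geometric concepts [4].

We need a deterministic online version on a continuous ground set, with control of encoding lengths. We prove it in full, using the dyadic scheme of Bentley and Saxe [6].

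A *wedge* is the intersection of $[0,1]^D$ with two half-spaces, each open or closed.

**Lemma 3.1.** *Let $t,s\ge1$ and $0<\theta\le1$. Let $\mu$ be a measure on $[0,1]^D$ of total mass at most $s$. Suppose its density is a constant integer in $[0,2^t]$ on each region of an arrangement of at most $2t$ rational hyperplanes. Then there is a set of*

$$O\big(D^3(s/\theta)\log(2Dts/\theta)\big)$$

*points, with $O(t+\log(2D/\theta))$ bits per coordinate, that meets every wedge of mass at least $\theta$. For fixed $D$, it can be computed in time polynomial in $t$, $s/\theta$, and the encoding length of $\mu$.*

*Proof.* First, we make room for rounding. Let $h$ be the largest power of $\frac12$ with $h\le\theta/(8D2^t)$. Given a wedge $W$, replace each of its inequalities $a^\top\xi\le b$ or $a^\top\xi<b$ by $a^\top\xi\le b-h\|a\|_1$. The resulting closed wedge $W^-$ has lost volume at most $2Dh$, and hence mass at most $\theta/4$. Rounding a point of $W^-$ to a nearest point of $h\mathbb Z^D$ gives a point of $W$.

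Second, we discretize $\mu$. Triangulate the regions inside the cube using their vertices. This gives at most $(2t+2D)^{D(D+1)}$ simplices. Identify each affinely with $\{\xi\ge0\mid\sum_i\xi_i\le1\}$ and overlay a grid of mesh $1/J$, where $J=\lceil8(D+1)!\,s/\theta\rceil$. Move the mass that the simplex has in each grid cube to the lowest corner of that cube, which lies in the simplex. We obtain a finite weighted set $Z$ with $\log|Z|=O(D^2\log(2Dts/\theta))$.

A hyperplane meets at most $D+1$ cubes in each grid column along the coordinate of its largest absolute coefficient. So it meets at most $(D+1)J^{D-1}$ cubes. Each cube carries at most the fraction $D!\,J^{-D}$ of the mass of its simplex. The mass of a wedge therefore changes by at most $2(D+1)!\,s/J\le\theta/4$. In particular, if $\mu(W)\ge\theta$, then $W^-\cap Z$ has weight at least $\theta/2$.

Third, we select points greedily. By the arrangement count in Lemma 2.1, applied in the space of coefficients, closed wedges cut out at most $(|Z|+1)^{2D+2}$ subsets of $Z$. Consider those of weight at least $\theta/2$. By averaging, some point of $Z$ lies in at least the fraction $\theta/(2s)$ of those not yet hit. So $O((s/\theta)D\log(|Z|+1))$ greedy choices hit them all. Round the chosen points to $h\mathbb Z^D$.

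For fixed $D$, the triangulation, the volumes, and the subsets of $Z$ can be computed in polynomial time. ∎

**Theorem 3.2.** *There is a deterministic procedure that receives pairs of rational points of $[-2\rho,2\rho]^{m+1}$ one at a time, and outputs inequalities at the start and after each pair. Suppose it receives at most $R$ pairs, where $R\ge2$, and no pair is separated by an earlier output. Then:*

*(i) It outputs $O(m^3R\log^4(mR))$ inequalities, each of encoding length polynomial in $m$, $R$, and $\log\rho$. For fixed $m$, it runs in polynomial time.*

*(ii) Every slab of width $\varepsilon$ is crossed by at most $1+(m+2)\log_2\big(8(m+1)\rho/\varepsilon\big)$ of the pairs.*

*Proof.* Consider the inequalities $(\lambda,\beta)$ in $\Omega=[0,1]^{m+1}\times[-2\rho,2\rho]$, and identify $\Omega$ affinely with the unit cube of dimension $D=m+2$. Those that separate the $t$th pair form a wedge $W_t$.

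Let $\mu_0=0$, and let $\mu_1$ be the uniform probability measure on $\Omega$. After the $t$th pair, obtain $\mu_{t+1}$ from $\mu_t$ by doubling the density on $W_t$. Whenever a measure $\mu_t$ with $t\ge1$ is formed, let $2^j$ be the largest power of two dividing $t$. Output the set of Lemma 3.1 for

$$\mu=\mu_t-\mu_{t-2^j},\qquad s=2^j,\qquad \theta=\theta_j=\frac1{(j+1)(j+2)}.$$

We claim that $\mu_t(W_t)<1$. Assume this for all smaller indices. Then every increment $\mu_i-\mu_{i-1}$ with $i\le t$ has mass at most $1$, so all applications of Lemma 3.1 so far were legitimate. The binary expansion of $t$ writes $\mu_t$ as a sum of measures to which the lemma was applied, with distinct values of $j$. Since $W_t$ contains no earlier output, $\mu_t(W_t)<\sum_{j\ge0}\theta_j=1$.

For each $j\le\log_2(R+1)$, the lemma is applied at most $(R+1)/2^j$ times. Each application outputs $O(m^32^j(j+1)^2\log(mR))$ inequalities. Summing over $j$ gives the count in (i). The other claims of (i) follow from the lemma.

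For (ii), fix a slab $(\lambda,\alpha)$ crossed by some pair, so that $-2\rho\le\alpha\le2\rho-\varepsilon$. Put $\gamma=\varepsilon/(8(m+1)\rho)$ and

$$U=\{(\lambda',\beta')\in\Omega\mid\|\lambda'-\lambda\|_\infty\le\gamma,\ \alpha+\tfrac\varepsilon4<\beta'<\alpha+\tfrac{3\varepsilon}4\}.$$

Then $\mu_1(U)\ge\gamma^{m+2}$. On $[-2\rho,2\rho]^{m+1}$, the linear forms $\lambda'$ and $\lambda$ differ by at most $\varepsilon/4$. Hence $U\subseteq W_t$ whenever the $t$th pair crosses the slab, and each crossing doubles the mass of $U$. If the $i$th crossing occurs at time $t$, then

$$2^{i-1}\gamma^{m+2}\le\mu_t(U)\le\mu_t(W_t)<1.$$

This proves (ii). ∎

## 4 Enhancement of Decomposition Branching

### 4.1 Properties of the Lattice Algorithm

At a node, $\Delta$DB solves the LP relaxation and selects a block $q$ with fractional $y_q$. It creates up to $m+1$ children, each imposing an upper bound on one coordinate of $r_q$. The children together retain all points of $X$ in the node whose coordinates lie in $\frac1\Delta\mathbb Z$. A node is pruned only if its LP is infeasible or its LP value is at least that of a feasible solution [14, Section 4].

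To see the limits of this rule, let $\nu\ge3$ and consider

$$\begin{aligned}\min\quad&x_0+y+x'\\ \text{s.t.}\quad&2y\ge1,\quad \textstyle\sum_{i=1}^\nu x_i\le1,\quad x_i\le2^{i-1}x_0\ \ (i\in[\nu]),\\ &x_0+x'\ge1,\end{aligned}\tag{2}$$

with all variables in $[0,1]$ and $y$ integer. The variable $x'$ forms block 2, the other variables form block 1, and the last row is the linking row. We have $L=O(\nu^2)$ and $z^*=2$.

**Proposition 4.1.** *For every valid $\Delta$, the tree of $\Delta$DB on (2) has more than $2^{2^\nu-1}$ leaves. Without rounding, no finite tree that branches by upper bounds on the coordinates of $r_1$ solves (2).*

*Proof.* For $t\in[0,1]$, let $P_t$ be the optimal solution with $x_0=t$, $x'=1-t$, $y=1$, and $x_i=0$ for $i\ge1$. Suppose a node contains $P_t$ and $P_{t'}$ with $t<t'$, and put $\bar t=(t+t')/2$. Consider the point with $x_0=\bar t$, $x'=1-\bar t$, $y=1+t-\bar t$, and all other variables zero.

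Its cost in block 1 equals that of $P_t$, and its linking contribution in block 1 is below that of $P_{t'}$. So it is feasible for the node LP, and its value is less than $2$. The node cannot be pruned. Thus every retained $P_t$ needs its own leaf. This proves the second claim and gives at least $\Delta+1$ leaves for $\Delta$DB.

For a nonempty $I\subseteq[\nu]$, the equations $x_i=2^{i-1}x_0$ for $i\in I$ and $\sum_{i\in I}x_i=1$ come from a nonsingular submatrix of $A$. They give $x_0=1/\sum_{i\in I}2^{i-1}$. Hence every positive integer below $2^\nu$ divides $\Delta$. Finally, $\operatorname{lcm}(1,\dots,n)\ge2^n$ for $n\ge7$ [19]. ∎

### 4.2 Exactness without $\Delta$-Regularity

We keep one pool, and one copy of the procedure of Theorem 3.2, for each $q\in[k]$. All outputs of the procedure enter the pool. We write $V_q(u)$ for the members of pool $q$ violated by $u$.

For a polytope $Q\subseteq K$, the *branching subproblem* is

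$$\begin{aligned}\sigma_q(Q,V)=\max\quad&\sigma\\ \text{s.t.}\quad&\lambda^\top\big(v+r_q(x_q,y_q)\big)\ge\beta+\sigma\quad\text{for all }(\lambda,\beta)\in V,\\ &(x_q,y_q)\in X_q,\quad v\in Q,\quad\sigma\le1.\end{aligned}\tag{3}$$

It consists of one block and $m+2$ further continuous variables. Its value is positive exactly when $Q+r_q(X_q)$ meets $O(V)$.

We give two variants. Both maintain an incumbent of value $\bar z$, initially $+\infty$. A minimum over the empty set is $+\infty$. Optimal solutions are taken to be vertices once the integer variables are fixed.

**Pooled Decomposition Branching (PDB)** uses a single tree, as in [14, 21]. Each node carries cells $C_1,\dots,C_k$, all equal to $K$ at the root.

1. *Bound.* For each open node, consider the LP relaxation of (1) with the constraints $r_q\in\bar C_q$ for all $q$. Let $z$ be the least optimal value. Stop if $z\ge\bar z$. Otherwise, select a node and an LP solution attaining $z$, with activities $u_1,\dots,u_k$.
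2. *Branch.* For $q=k,\dots,1$, put $V=V_q(u_q)$ and compute $\sigma_q(\{0\},V)$. If it is not positive, branch the $q$th cell of the node on $V$ and return to Step 1. Otherwise, store a maximizer $(x_q,y_q)$ and put $p_q=r_q(x_q,y_q)$.

**Nested Decomposition Branching (NDB)** uses one tree $\mathcal T_q$, with root cell $K$, for each partial sum $r_1+\dots+r_q$. By convention, $\mathcal T_0$ has the single open cell $\{0\}$. Its backward pass follows the pattern of Bradley's model checking algorithm [9].

1. *Bound.* Minimize $z$ subject to $u_k\ge\tau(z)$ and $u_k\in\bar C$, over all open cells $C$ of $\mathcal T_k$. Stop if $z\ge\bar z$.
2. *Branch.* For $q=k,\dots,1$, put $V=V_q(u_q)$ and compute $\sigma_q(\bar C,V)$ for all open cells $C$ of $\mathcal T_{q-1}$. If no value is positive, branch on $V$ at every open node of $\mathcal T_q$ whose cell meets $O(V)$, and return to Step 1. Otherwise, store a maximizer $(x_q,y_q,v)$ of positive value, and put $u_{q-1}=v$ and $p_q=v+r_q(x_q,y_q)$.

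If Step 2 ends without branching, we have a point $(x,y)\in X$. Since $p_q\in O(V_q(u_q))$,

$$\text{no inequality of pool }q\text{ separates }(p_q,u_q),\qquad q\in[k].\tag{4}$$

Both variants then continue as follows.

3. *Update.* Solve (1) with $y$ fixed and update the incumbent. Stop if $z\ge\bar z$. Otherwise, add the inequality (5) below to each pool, pass each pair $(p_q,u_q)$ to the $q$th procedure, and return to Step 1.

The added inequalities come from LP duality, as in Benders decomposition [5]. There are two cases.

- If the LP with $y$ fixed is feasible, let $\omega$ be an optimal vertex of the dual polyhedron $\{\omega\ge0\mid A^\top\omega\le c\}$, and put $\lambda_0=1$.
- Otherwise, let $\omega$ span an extreme ray of $\{\omega\ge0\mid A^\top\omega\le0\}$ with $\omega^\top(g-By)>0$ and $\|\omega\|_\infty=1$, and put $\lambda_0=0$.

Let $\pi$ be the part of $\omega$ on the linking rows, and put

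$$\lambda=(\lambda_0,\pi),\qquad\beta_q=\max\{\lambda^\top r_q(x_q',y_q)\mid(x_q',y_q)\in X_q\}.$$

This maximum is an LP, since $y_q$ is fixed. Pool $q$ receives the *dual inequality*

$$\lambda^\top v\le b_q,\qquad\text{where }b_q=\begin{cases}\beta_q&\text{in PDB},\\ \beta_1+\dots+\beta_q&\text{in NDB}.\end{cases}\tag{5}$$

In example (2), we get $\lambda=(1,1)$ and $\beta_1=-1$. The dual inequality for block 1 says $y\ge1$, which closes the gap.

### 4.3 Proof of Exactness, Termination, and Size Bounds

We keep the first two assumptions of [14] and drop the third, boundedness.

**Assumption 4.2.** *Subproblems are solved exactly, and arithmetic is exact.*

The next definition describes the proofs of optimality with which we compare.

**Definition 4.3 (Certificate).** A *piece* is a subset of $X$ defined by finitely many additional linear inequalities with integer data, each involving only one block.

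A *certificate of size $T$* is a cover of $X$ by $T$ pieces such that, for each piece $Y$, all points of $\operatorname{conv}(Y)$ satisfying the linking rows have value at least $z^*$. It is *tie-free* if those of value exactly $z^*$ have integral $y$.

The certificate has *denominator $\delta$* if $z^*$, when finite, has denominator at most $\delta$, and each vertex of each slice $\{x\mid(x,y)\in Y\}$ has a common denominator at most $\delta$.

The leaves of any branch-and-bound or branch-and-price tree form a certificate, provided that each branching inequality involves one block and the children cover the points of $X$ in their parent. Cuts valid for the mixed-integer points of one block may be used freely, since they do not change the pieces.

If the branching inequalities involve only integer variables, one may take for $\delta$ either $\Delta$ or the largest absolute subdeterminant of $A$ (at least $1$). In general, Hadamard's inequality shows that $\log\delta$ is polynomial in $L$ and the largest encoding length of a branching coefficient.

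Every certificate of infeasibility is tie-free. So is every tree that branches on single integer variables, provided that the objective takes distinct values on the distinct vertices of the finitely many possible node relaxations.

We can now state the main result.

**Theorem 4.4.** *Under Assumption 4.2, PDB and NDB terminate after finitely many iterations on every instance of (1). They return an exact optimal solution or correctly report infeasibility. For fixed $m$, NDB also has the following properties.*

*(i) If there is a tie-free certificate of size $T$ and denominator $\delta$, then NDB creates at most $T^{m+1}\operatorname{poly}(L,\log\delta)$ nodes and solves at most $T^{2m+2}\operatorname{poly}(L,\log\delta)$ subproblems (3). Its remaining work is polynomial in $T$, $L$, and $\log\delta$.*

*(ii) If $z^*$ is finite and the certificate is not required to be tie-free, then for every $G\in\mathbb N$ the same bounds, with $\delta G$ in place of $\delta$, hold until the lower bound $z$ exceeds $z^*-1/G$.*

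*(iii) If $A$ is $\Delta$-regular, then the numbers of nodes and subproblems and the remaining work are polynomial in $L$, $\Delta$, and $\rho$.*

*If $k$ is fixed as well, (i)–(iii) hold for PDB with both exponents of $T$ replaced by $k(m+1)$.*

The proof uses four lemmas. An *update* is an execution of Step 3 that does not stop.

**Lemma 4.5.** *Consider an iteration that reaches Step 3. Let $\lambda\ge0$, $\varepsilon\ge0$, and $\beta_1,\dots,\beta_k$ satisfy*

$$\lambda^\top r_q(x_q,y_q)\le\beta_q\quad\text{for all }q,\qquad\sum_q\beta_q+k\varepsilon<\lambda^\top\tau(z).$$

*Define $b_q$ as in (5). Put $\alpha_q=b_q$ in PDB and $\alpha_q=b_q+(q-1)\varepsilon$ in NDB. Then, for some $q$,*

$$\lambda^\top p_q\le\alpha_q\qquad\text{and}\qquad\lambda^\top u_q>\alpha_q+\varepsilon.$$

*Proof.* In PDB we have $\sum_q u_q\ge\tau(z)$. So $\lambda^\top u_q>\beta_q+\varepsilon$ for some $q$, while $\lambda^\top p_q\le\beta_q$.

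In NDB we have $u_0=0$ and $u_k\ge\tau(z)$. So there is a smallest $q\ge1$ with $\lambda^\top u_q>b_q+q\varepsilon$. With $b_0=0$, minimality gives

$$\lambda^\top p_q\le\lambda^\top u_{q-1}+\beta_q\le b_{q-1}+(q-1)\varepsilon+\beta_q=\alpha_q.\qquad∎$$

**Lemma 4.6.** *No vector $y$ occurs in two updates. If $A$ is $\Delta$-regular, there are at most $k(2\Delta\rho)^{O(m)}$ updates.*

*Proof.* Consider an update and any $(x',y)\in X$ with the same $y$. The block rows hold at $(x',y)$, and $A^\top\omega\le\lambda_0c$. Therefore

$$\begin{aligned}\lambda^\top r(x',y)&\le-\lambda_0(c^\top x'+d^\top y)+\pi^\top g^{\rm row}+\omega^\top(Ax'+By-g)\\&\le\pi^\top g^{\rm row}-\lambda_0d^\top y-\omega^\top(g-By).\end{aligned}$$

If $\lambda_0=1$, the last expression equals $\lambda^\top\tau(z_y)$, where $z_y\ge\bar z$ is the optimal value for fixed $y$. If $\lambda_0=0$, it is less than $\pi^\top g^{\rm row}$. Maximizing over $x'$ gives, in both cases,

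$$\sum_q\beta_q<\lambda^\top\tau(z')\qquad\text{for all }z'<\bar z.$$

Thus Lemma 4.5 with $\varepsilon=0$ applies to this update and to any later update with the same $y$. In a later one, a dual inequality already in some pool would separate $(p_q,u_q)$, contradicting (4). In the present one, (4) shows that at least one of the $k$ dual inequalities is new to its pool.

It remains to count the possible dual inequalities. Let $E$ be a nonsingular submatrix of $A$. The reciprocal of a nonzero entry of $E^{-1}$ is a Schur complement $E_{ij}-a^\top(E')^{-1}a'$, with integer vectors $a,a'$ and a nonsingular, possibly empty, submatrix $E'$. It lies in $\frac1\Delta\mathbb Z$. Hence the entries of $E^{-1}$ are at most $\Delta$ in absolute value.

The nonzero entries of a dual vertex $\omega$ are entries of $E^{-\top}c'$ for such a matrix $E$ and a subvector $c'$ of $c$. So $\Delta\omega$ is integral, with entries at most $\Delta^2\|c\|_1\le\Delta^2\rho$.

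For an extreme ray, fixing a largest entry to $1$ leaves a nonsingular system of the same kind, with an integer right-hand side, for the other nonzero entries. Then $\Delta\omega$ is integral, with entries at most $\Delta$. In both cases, $\Delta\lambda\in\{0,\dots,\Delta^2\rho\}^{m+1}$.

Each $\beta_q$ is attained at a vertex of a slice, whose coordinates lie in $\frac1\Delta\mathbb Z$. Thus $\Delta b_q\in\frac1\Delta\mathbb Z$ and $|\Delta b_q|\le(m+1)\Delta^2\rho^2$. This leaves $(2\Delta\rho)^{O(m)}$ possibilities for each pool. ∎

**Lemma 4.7.** *Let $Y$ be a nonempty piece such that each vertex of each slice has a common denominator at most $\delta$. Let $\zeta$ have denominator at most $\delta$, and suppose no point of $\operatorname{conv}(Y)$ satisfies $r\ge\tau(\zeta)$. Then there are $\lambda\ge0$ with $\|\lambda\|_1=1$ and numbers $\beta_q$ such that $\lambda^\top r_q\le\beta_q$ on $Y$ for all $q$, and*

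$$\sum_q\beta_q+\eta\le\lambda^\top\tau(\zeta),\qquad\text{where }\eta=\big((m+2)\delta\rho\big)^{-(m+3)}.$$

*Proof.* Let $v^1,\dots,v^J$ be the values of $r$ at the vertices of all slices of $Y$. Their convex hull is $r(\operatorname{conv}Y)$. Hence the LP

$$\min\Big\{t\ \Big|\ \sum_j\kappa_jv^j+t\mathbf 1\ge\tau(\zeta),\ \sum_j\kappa_j=1,\ \kappa\ge0\Big\}$$

has a positive optimal value $t^*$. Duality gives $\lambda\ge0$ with $\|\lambda\|_1=1$ and $\max_j\lambda^\top v^j+t^*=\lambda^\top\tau(\zeta)$. Put $\beta_q=\max_Y\lambda^\top r_q$. Since $Y$ is a product over the blocks, $\sum_q\beta_q=\max_j\lambda^\top v^j$.

To bound $t^*$, add slack variables and multiply the column of $\kappa_j$ by the denominator of $v^j$. The resulting matrix has full row rank $m+2$ and integer entries of absolute value at most $\delta\rho$. Every basis determinant is therefore at most $((m+2)\delta\rho)^{m+2}$ in absolute value. The right-hand side has a common denominator at most $\delta$. Cramer's rule for a basic optimal solution gives $t^*\ge\eta$. ∎

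**Lemma 4.8.** *Suppose there is a certificate of size $T$ and denominator $\delta$.*

*(i) If it is tie-free, there are $O(k\ell m^2T\log(2km\rho\delta))$ updates with $z\le z^*$.*

*(ii) If $z^*$ is finite, there are $O(km^2T\log(2km\rho\delta G))$ updates with $z\le z^*-1/G$.*

*Proof.* For (i), put $\zeta=\min\{z^*,\rho\}$, which equals $z^*$ if (1) is feasible. Every update under consideration has $z\le\zeta$.

For a piece $Y$ of the certificate, let $F$ be the convex set of points of $\operatorname{conv}(Y)$ with $r\ge\tau(\zeta)$. If $F$ is nonempty, then $y$ is integral on $F$ and hence equal to a constant $y^Y$. In that case, replace $Y$ by the $2\ell$ pieces obtained by adding one inequality $y_i\le y_i^Y-1$ or $y_i\ge y_i^Y+1$.

After discarding empty pieces, we have at most $2\ell T$ pieces, each satisfying the hypotheses of Lemma 4.7. They cover all points of $X$ whose integer part is not one of the vectors $y^Y$. By Lemma 4.6, these exceptional vectors cause at most $T$ updates.

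For each new piece, take $\lambda$ and $\beta_1,\dots,\beta_k$ from Lemma 4.7, and put $\varepsilon=\eta/(2k)$. With $\alpha_q$ as in Lemma 4.5, this defines one slab $(\lambda,\alpha_q)$ of width $\varepsilon$ for each pool $q$. These slabs do not depend on the run.

Suppose the point $(x,y)$ of an update lies in this piece. Since $\tau(z)\ge\tau(\zeta)$, Lemma 4.5 shows that some pair $(p_q,u_q)$ crosses the slab of pool $q$. By (4), Theorem 3.2 applies to every pool. So each of the at most $2k\ell T$ slabs is crossed at most

$$1+(m+2)\log_2\big(16k(m+1)\rho/\eta\big)=O\big(m^2\log(2km\rho\delta)\big)$$

times. This proves (i).

For (ii), apply the same argument to the original pieces, with $\zeta=z^*-1/G$ and with $\delta G$ in place of $\delta$. All sets $F$ are now empty. ∎

*Proof of Theorem 4.4.* We proceed in four steps.

First, no solution is lost. In PDB, the activities of every point of $X$ lie in the cells of some open node, because we branch on $V$ only if $r_q(X_q)$ misses $O(V)$.

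In NDB, the partial sum $r_1+\dots+r_q$ of every point of $X$ lies in an open cell of $\mathcal T_q$, for every $q$. This holds initially. Suppose we branch on $V$ in $\mathcal T_q$. The $q$th partial sum lies in $\bar C+r_q(X_q)$ for an open cell $C$ of $\mathcal T_{q-1}$, and all these sets miss $O(V)$. So the property is preserved.

Consequently, $z\le z^*\le\bar z$ throughout both variants. When the algorithm stops, $\bar z=z^*$. Either the incumbent is an exact optimal solution, or there is none and (1) is infeasible.

Second, we bound the trees. Consider an initial part of the run with at most $R$ updates, where $R\ge2$. By (4) and Theorem 3.2, each pool has at most

$$N=O\big(m^3R\log^4(mR)\big)$$

members, including the dual inequalities. We take $N\ge R$ and put $\Phi=(N+1)^{m+1}$. Lemma 2.1, applied to the pools at the end of this part, shows that NDB has at most $k\Phi$ nodes. The same proof, applied to products of $k$ classes, shows that PDB has at most $\Phi^k$ nodes.

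Third, we bound the iterations. In PDB, the open set $O(V)$ contains $u_q\in\bar C_q$ and therefore meets $C_q$. So every branching is admissible and closes an open node. At most $k(\Phi^k+R+1)$ subproblems are solved.

In NDB, after a branching on $V$ in $\mathcal T_q$, the closures of all open cells of $\mathcal T_q$ miss $O(V)$. Every later point $u_q$ therefore lies in a different class from the present one. So at most $\Phi$ iterations branch in $\mathcal T_q$. There are $O(k\Phi)$ iterations in all, each solving at most $k\Phi$ subproblems.

By Lemma 4.6, the whole run has at most $(M+1)^\ell$ updates. Hence both variants terminate.

Fourth, we insert the bounds on $R$. We may always take $R\le(M+1)^\ell$, so $\log R\le\operatorname{poly}(L)$ and $N\le R\operatorname{poly}(L)$. Lemma 4.8 now gives the counts in (i) and (ii). For (ii), note that $z$ never decreases, so the iterations with $z\le z^*-1/G$ form an initial part of the run. Lemma 4.6 gives the counts in (iii).

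All pool inequalities have encoding length polynomial in $L$ and $R$, and each cell is described by at most $N$ of them. Thus all LPs, and all points $p_q$ and $u_q$, have polynomial size. Together with Theorem 3.2(i), this bounds the remaining work. ∎

**Remark 4.9.** Part (ii) yields the exact optimal value as a lower bound. Let $H\ge1$ be an integer bound on the subdeterminants of $A$, such as Hadamard's, and take $G=H^2$. Once $z>z^*-1/G$, the least fraction of denominator at most $H$ that is not below $z$ equals $z^*$. A certificate with ties need not locate a solution: for a feasible problem with zero objective, $X$ itself is a certificate.

**Remark 4.10.** Theorem 4.4 compares with $\Delta$DB in three ways.

(i) In example (2), $X$ is a tie-free certificate of size $1$ with $\log\delta\le\operatorname{poly}(\nu)$. Both variants need polynomially many nodes, while $\Delta$DB needs doubly exponentially many.

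(ii) There is a gain even for $\Delta=1$. Consider Jeroslow's infeasible problem $2\sum_qy_q=k$, with $k$ odd and one binary variable per block [17]. The binary points of a pruned node must agree in more than $k/2$ coordinates, so $\Delta$DB has more than $2^{k/2}$ leaves. Since $m=2$ and $\rho=2k$, NDB is polynomial in $k$.

(iii) If $\Delta$ is known, one may substitute $x=x'/\Delta$ with $x'$ integer and rescale the data. The leaves of every $\Delta$DB tree then form a certificate with $\delta=1$. For fixed $m$, NDB on this formulation, with $z$ rounded up, proves the optimal bound with work polynomial in $L$, $\log\Delta$, and the size of that tree.

## 5 Sharpness of the Exponent

The following bound holds however the pools are filled. It comes from branching only on activities.

**Theorem 5.1.** *For fixed $m\ge1$ and every $\nu\ge2$, there is an instance with two blocks, $m$ linking rows, and $L=O(\log\nu)$ with the following properties. It has a tie-free certificate of size $T=3m(\nu+1)$ and denominator $O(1)$. With any choice of pool inequalities, PDB and NDB must branch on at least $\nu^m\ge(T/6m)^m$ different disjunctions.*

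*Proof.* Block 1 has continuous variables $x\in[0,2\nu]^m$ and $e\in[0,2\nu]$, and integer variables $w\in\{0,\dots,\nu\}$ and $\chi\in\{0,1\}^m$. Block 2 has integer variables $y\in\{0,\dots,\nu-1\}^m$ and $f\in\{0,1\}$. With $j$ ranging over $[m]$, the problem is

$$\begin{aligned}\min\quad&\textstyle2\sum_j(x_j-2y_j)+2e-f\\ \text{s.t.}\quad&\textstyle\sum_j\chi_j=1,\quad e\ge\pm(x_j-2w)-2\nu(1-\chi_j),&&\text{(block 1)}\\ &y_j\le\nu(1-f),&&\text{(block 2)}\\ &x_j-2y_j\ge1.&&\text{(linking rows)}\end{aligned}$$

We first give the certificate. For each $j$ and each value of $w$, fix $\chi_j=1$ and $w$, and form three pieces:

- $f=1$;
- $f=0$ and $y_j\le w-1$;
- $f=0$ and $y_j\ge w$.

On the convex hull of each piece, $|2y_j+1-2w|\ge1$ and $e\ge|x_j-2w|$. Let $s_i=x_i-2y_i-1\ge0$ be the linking slacks. Then $e\ge1-s_j$, so the objective is

$$2m+2\sum_is_i+2e-f\ge2m+2-f.$$

The value $2m+1$ is attained at $x=\mathbf 1$, $y=0$, $w=0$, and $e=f=1$. So $z^*=2m+1$. Only pieces with $f=1$ can attain it, and they fix all integer variables. The certificate is therefore tie-free. Its denominator is $O(1)$, because it restricts only integer variables and $A$ depends only on $m$.

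For the lower bound, let $y\in\{0,\dots,\nu-1\}^m$, and let $a(y)$ be the activity of block 1 at $x=2y+\mathbf 1$ and $e=0$. Every $x\in[0,2\nu]^m$ with an even integer coordinate extends to a point of $X_1$ with $e=0$. This has two consequences.

First, $a(y)$ is the midpoint of two points of $r_1(X_1)$, so it is attained in the LP relaxation of block 1. Moreover, $a(y)+r_2(y,0)=\tau(2m)$. As long as no branching for $q=1$ has cut off $a(y)$, no branching for $q=2$ can remove this combination, and $z\le2m<z^*$. Before the algorithm stops, every $a(y)$ must therefore lie in $O(V)$ for some disjunction $V$ used for $q=1$.

Second, the segment between two different points $a(y)$ and $a(y')$ meets $r_1(X_1)$, since some coordinate of $x$ passes through an even integer. A convex set $O(V)$ that misses $r_1(X_1)$ thus contains at most one of these $\nu^m$ points. ∎

## 6 Conclusion

Decomposition Branching can be made exact and finite without a lattice or a tolerance. For this, the dual inequalities (5) suffice. With the pool procedure of Section 3 and a fixed number of linking rows, the nested variant is also within a polynomial of every tie-free proof obtained by branching and convexifying within blocks.

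These results are theoretical. We have not implemented the algorithms, and the net construction of Lemma 3.1 is not designed for practical use. Two questions remain open. The best exponent of $T$ in the number of nodes lies between $m$ and $m+1$, and we do not know its value. We also do not know whether a single tree, as in PDB, can achieve an exponent independent of the number of blocks.
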